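\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\ux}{\underline{x}}

\title{The Exact Asymptotic Minimax Regret of Dynamic Assortment Planning Under Uncapacitated Multinomial Logit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers a subset of $N$ products to each of $T$ customers, who choose according to a multinomial logit (MNL) model with unknown utilities. Chen, Wang and Zhou proved that, without a capacity constraint, the minimax regret lies between two universal multiples of $\sqrt T$. We close the gap between the two constants. For every vector $r$ of product revenues, the minimax regret is $(\kappa\sigma(r)+o(1))\sqrt T$. Here $\sigma(r)^2=\max_i r_i(\max_j r_j-r_i)$, and $\kappa\approx0.37$ is the minimax risk of the Gaussian one-armed bandit. The formula holds uniformly in $N$ when distinct revenues are at least $T^{-\alpha}$ apart for some $\alpha<1/2$. Without any separation, we prove that the minimax regret in the worst case over all $N$ and $r\in[0,1]^N$, divided by $\sqrt T$, still converges. Its limit is the value of a Brownian control problem and is at most $1/\sqrt{2e}<0.43$. No assumption is made on the utilities.

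\medskip
\noindent\textbf{Keywords}: dynamic assortment optimization, multinomial logit model, minimax regret, sharp constant, one-armed bandit.
\end{abstract}

\section{Introduction}

A seller of substitutable products must decide which ones to display. Adding a cheap product wins some customers who would have left, but it also diverts some who would have paid more. The multinomial logit (MNL) model describes this trade-off with one utility parameter per product. When the parameters are unknown, the seller has to learn them from purchases while selling. Performance over $T$ customers is measured by the \emph{regret}, the expected revenue lost relative to a seller who knows the parameters.

For the uncapacitated problem, Chen, Wang and Zhou \cite{CWZ} gave a policy with regret at most $C_1\sqrt T$, where $C_1$ is an unspecified constant independent of the number of products $N$. They also gave a revenue vector on which every policy has worst-case regret at least $\sqrt T/384$. Peeters and den Boer \cite{PdB} later obtained the same order with an anytime policy. The order is therefore settled. These results do not say whether the minimax regret divided by $\sqrt T$ has a limit, what the limit is, or which policy attains it.

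This paper answers the three questions. We show that, at the scale $\sqrt T$, the assortment problem reduces to a control problem with one unknown parameter, and that every such control problem arises from some collection of products. Two features of the answer stand out.
\begin{enumerate}
\item For a fixed collection of products, the limit depends on only two revenues: the largest one, and the one closest to half of it.
\item The assumptions are those of \cite{CWZ}. Utility parameters may be zero or arbitrarily large, and $N$ may grow arbitrarily fast with $T$.
\end{enumerate}

\subsection{Our results and techniques}

Let $\cR_T(r)$ be the minimax regret when the revenue vector $r\in[0,1]^N$ is known and the utilities are not. Put
\begin{equation}\label{eq:sigma}
\bar r=\max_i r_i,\qquad \sigma(r)=\max_i\sqrt{r_i(\bar r-r_i)}\le \tfrac12 .
\end{equation}
Sec.~\ref{sec:limit} defines constants $\kappa\le\kappa_\infty\le\sqrt{2/e}$ as values of Brownian control problems. The first is the minimax risk of the Gaussian one-armed bandit.

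\begin{theorem}[informal]
For every revenue vector $r$,
\[
\cR_T(r)=(\kappa\,\sigma(r)+o(1))\sqrt T .
\]
In the worst case over all collections of products,
\[
\sup_N\ \sup_{r\in[0,1]^N}\cR_T(r)=(\kappa_\infty/2+o(1))\sqrt T .
\]
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. It also gives the worst case for each fixed $N$. The upper bounds hold for every $T\ge2$ with an additive remainder $O(T^{6/13}\log T)$ that does not depend on $N$ (Theorem~\ref{thm:upper}), so they contain the $O(\sqrt T)$ bound of \cite{CWZ}.

The first step is to remove all unknown parameters but one, at a cost of $o(\sqrt T)$. We locate the optimal revenue in a window slightly wider than $T^{-1/2}$. Products below the window are discarded. Products inside it have nearly equal revenues, so rough estimates of their market shares suffice. Only the expected revenue of the products above the window must be learned precisely. If this revenue is far below the window, the relevant assortments have small variance, and a simple averaging rule already has regret $o(\sqrt T)$.

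The problem that remains is more general than a one-armed bandit. Each product inside the window diverts customers from the products above it, and so slows learning. The seller thus chooses a \emph{rate} of observation and receives a known concave reward as a function of that rate.

Finally, we transfer strategies between the Brownian problem and the assortment problem, in both directions. We know no regularity properties of near-optimal strategies, so we run them as black boxes on data that are close in total variation to their intended input. A small reserve of observations, collected in advance, lets the simulation proceed in real time.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:limit} introduces the control problem. The policy is analyzed in Sec.~\ref{sec:policy}, the lower bound is proved in Sec.~\ref{sec:lower}, and the two are combined in Sec.~\ref{sec:constant}. Sec.~\ref{sec:conclusion} lists what remains open. All lemmas are proved in the supplementary material.

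\section{Related work}\label{sec:related}

Our results connect regret bounds for assortment planning with diffusion limits of bandit problems.

\subsection{Dynamic assortment planning}

With known MNL parameters, an optimal assortment consists of all products above a revenue threshold \cite{TvR}. Wang, Chen and Zhou \cite{WCZ} searched for this threshold by trisection and obtained regret $O(\sqrt{T\log\log T})$. Chen, Wang and Zhou \cite{CWZ} removed the iterated logarithm. Theirs is the closest work to ours. We use their idea of comparing the expected revenue of a level set with the level itself (Lemma~\ref{lem:mnl}(a)).

Peeters and den Boer \cite{PdB} update the threshold by stochastic approximation, and they extend the $\Omega(\sqrt T)$ lower bound to more general revenue parameters. Our averaging subroutine is a recursion of their type. We add a deterministic bonus, which yields a variance-dependent bound valid for all utilities. To our knowledge, no earlier work gives matching constants; see Table~\ref{tab:regret}.

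With a capacity of at most $N/4$ products, the regret is of order $\sqrt{NT}$ up to logarithmic factors when the utilities are bounded \cite{AAGZ,CW}. Ahmadnejadsaein, Bennouna and El Housni \cite{ABE} recently computed exact minimax values for a different uncapacitated problem. There the experiments are fixed in advance and only the final assortment is evaluated.

\begin{table}[h]
\centering
\caption{Bounds on the minimax regret divided by $\sqrt T$, as $T\to\infty$.}\label{tab:regret}
\medskip
\begin{tabular}{|lccc|}\hline
 & \cite{CWZ}, worst $r$ & This paper, each $r$ & This paper, worst $r$\\ \hline
Upper bound & $C_1$ (unspecified) & $\kappa\sigma(r)$ & $\kappa_\infty/2$\\
Lower bound & $1/384$ & $\kappa\sigma(r)$ & $\kappa_\infty/2$\\ \hline
\end{tabular}
\end{table}

\subsection{One-armed bandits and diffusion limits}

In a one-armed bandit, one arm has a known mean and the other does not. The Brownian version goes back to Chernoff and Ray \cite{CR}. Kolnogorov \cite{Kol} and Adusumilli \cite{Adu} show that it governs the long-horizon risk of discrete problems, and they evaluate its minimax risk numerically as about $0.37$. We quote this figure for orientation only; no proof below uses it. Kuang and Wager \cite{KW} study diffusion limits of more general adaptive experiments.

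These works treat a fixed number of arms. Here the number of actions and of unknown parameters is unbounded, and the actions share information. Using batch sums as nearly Gaussian observations is an idea from \cite{Kol}, and transferring decision rules by randomization is Le Cam's method \cite{LeCam}.

\section{Model specification}\label{sec:model}

Product $i\in\{1,\dots,N\}$ has a known revenue $r_i$ and an unknown utility parameter $v_i\in[0,\infty)$. The no-purchase option has index $0$, with $r_0=0$ and $v_0=1$. In period $t=1,\dots,T$ the seller offers a nonempty set $S_t$ of products. The seller then observes a choice $i_t$ and earns $Y_t=r_{i_t}$. Given the past and $S_t=S$,
\[
\Pr[i_t=j]=\frac{v_j}{1+\sum_{i\in S}v_i}\quad(j\in S\cup\{0\}),
\qquad
\E[Y_t]=R(S):=\frac{\sum_{i\in S}r_iv_i}{1+\sum_{i\in S}v_i}.
\]
Let $\theta^*=\max_S R(S)$. A policy $\pi$ may use $r$, $T$, past observations and its own randomness. Define
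\[
\reg_T(\pi;r,v)=\E\sum_{t=1}^T\big(\theta^*-R(S_t)\big),\qquad
\cR_T(r)=\inf_\pi\sup_v\reg_T(\pi;r,v).
\]
As in \cite{CWZ}, the only assumption is a normalization:
\begin{itemize}
\item[(A1)] $0\le r_i\le1$ for all $i$.
\end{itemize}
We ignore the trivial case $\bar r=0$. Then $\theta^*<\bar r$.

\section{The limiting control problem and its properties}\label{sec:limit}

For real $\theta$, define the level set $\cL_\theta=\{i\ge1:r_i\ge\min(\theta,\bar r)\}$, which is never empty. We need two known facts about the MNL model.

\begin{lemma}\label{lem:mnl}
(a) If $\theta\le\theta^*$, then $R(\cL_\theta)\ge\theta$.

(b) Let $H\subseteq S$. A choice from $S$, conditioned to lie in $H\cup\{0\}$, is distributed as a choice from $H$.
\end{lemma}

Fix a level $b$ and let $H=\cL_b$. For $S\supseteq H$, let $I$ be a choice from $S$ and put
\begin{equation}\label{eq:xg}
x(S)=\Pr[I\in H\cup\{0\}],\qquad g(S)=\sqrt T\,\E\big[(r_I-b)\mathbf 1\{I\in S\setminus H\}\big].
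\end{equation}
By Lemma~\ref{lem:mnl}(b),
\begin{equation}\label{eq:decomp}
\sqrt T\,(R(S)-b)=g(S)-x(S)\,d,\qquad\text{where } d=\sqrt T\,(b-R(H)).
\end{equation}
When the revenues in $S\setminus H$ are within about $T^{-1/2}$ of $b$, both $x(S)$ and $g(S)$ are cheap to estimate. The number $d$ is not, and $x(S)$ is the rate at which observations about it arrive. This suggests the following problem.

Let $\cG_J$ be the set of continuous concave functions on $[0,1]$ with at most $J$ affine pieces. A player knows $G\in\cG_J$ and faces the process
\[
X(s)=\mu s+W(s),\qquad 0\le s\le1,
\]
where $\mu$ is unknown and $W$ is a standard Brownian motion. Let $U$ be an independent uniform variable, used for randomization. An \emph{$n$-step strategy} chooses actions $y_1,\dots,y_n\in[0,1]$. With $s_k=(y_1+\dots+y_k)/n$, the action $y_k$ must be a measurable function of $U$ and the path $X$ stopped at time $s_{k-1}$. The loss of an action $y$ is
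\[
\ell_{G,\mu}(y)=\max_{z\in[0,1]}\{\mu z+G(z)\}-\mu y-G(y),
\]
which is nonnegative and convex in $y$. The \emph{risk} of the strategy is $\E_\mu[\frac1n\sum_k\ell_{G,\mu}(y_k)]$. Let $V_M(G)$ be the infimum, over all $n$ and all $n$-step strategies, of the supremum of the risk over $|\mu|\le M$. Define
\[
V(G)=\sup_{M>0}V_M(G),\qquad \kappa=V(0),\qquad \kappa_J=\sup_{G\in\cG_J}V(G),\qquad\kappa_\infty=\sup_{J\ge1}\kappa_J .
\]
For $G=0$, the action is the fraction of time spent on an arm of unknown mean $\mu$ rather than on an arm of known mean $0$. This is the Gaussian one-armed bandit.

\begin{lemma}\label{lem:kappa}
$\frac14<\kappa=\kappa_1\le\kappa_2\le\dots\le\kappa_\infty\le\sqrt{2/e}$.
\end{lemma}

\section{Localization and regret analysis}\label{sec:policy}

Fix $\gamma\in(0,1/26]$. In this section and its proofs, $T$ exceeds a threshold that depends only on $\gamma$. Constants in $O(\cdot)$ also depend only on $\gamma$. The policy uses the following quantities:
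\begin{itemize}
\item[-] $\lambda=T^\gamma$ and $\Lambda=3\ln T$; note that $\lambda^{13}\le\sqrt T$;
\item[-] $L=16\lambda\sqrt\Lambda\le\lambda^2$, the width of the window in units of $T^{-1/2}$;
\item[-] $B=\lceil T/\lambda^4\rceil$, the size of a block of observations;
\item[-] $\varepsilon=\sqrt\Lambda/\lambda^{10}$, the accuracy of the rough estimates.
\end{itemize}

The subroutine below sets the threshold to the running average of the revenue plus a small bonus.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} \textsc{Average}$(n,a,\nu)$, with length $n$, floor $a$ and variance bound $\nu$.
\begin{enumerate}
\item Put $h_t=\sqrt{2\nu\Lambda/t}+2\Lambda/t$. Put $c_1=0$, $c_t=t(h_{t-1}-h_t)$ for $t\ge2$, and $\theta_0=1$.
\item For $t=1,\dots,n$: offer $\cL_{\max(a,\theta_{t-1})}$, observe $Y_t$, and set $\theta_t=\frac1t\sum_{k\le t}(Y_k+c_k)$.
\end{enumerate}
\hrule\bigskip

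\hrule\smallskip
\noindent\textbf{Algorithm 2:} The localization policy. It stops after $T$ periods in total.
\begin{description}
\item[Stage 1 (window).] Run \textsc{Average}$(n_1,0,1)$ with $n_1=\lceil T/\lambda^2\rceil$. Let $[a,b]$ be the interval of length $L/\sqrt T$ centered at the average revenue of this stage. Put $H=\cL_b$.

\item[Stage 2 (test).] Offer $H$ for at most $B$ periods. Raise an \emph{alarm} as soon as the sum of $b-Y_t$ over this stage reaches $\sqrt T/\lambda$. After an alarm, run \textsc{Average} on all remaining periods, with floor $a$ and $\nu=5L/\lambda^3$. Otherwise go to Stage 3.

\item[Stage 3 (estimates).] Let $C_0=H\subset C_1\subset\dots\subset C_m$ be the distinct sets among $H$ and $\cL_{a+k/(\lambda\sqrt T)}$, $k=0,\dots,\lfloor L\lambda\rfloor$. Offer each of them $\lceil\lambda^{20}\rceil$ times. Let $\hat x_j$ and $\hat g_j$ be the empirical versions of $x_j=x(C_j)$ and $g_j=g(C_j)$ from Eq.~\eqref{eq:xg}. Let $\hat\sigma^2$ be $\lambda^{-2}$ plus the empirical variance of the revenue under $C_0$.

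\item[Stage 4 (control).] Let $\ux=\min_j\hat x_j$. If $\ux=1$, offer $H$ until the end. Otherwise define $p(y)$ and $\bar y_t$ as below. First offer $H$ for $2B$ \emph{reserve} periods. In the $t$-th period after these, compute $\bar y_t$ and offer $C_j$ with probability $p_j(\bar y_t)$. If the data needed for $\bar y_t$ have not yet arrived, declare a \emph{shortage} and offer $H$ until the end.
\end{description}
\hrule\medskip

Apart from the run that follows an alarm, Stages 1--3 and the reserve take $o(T)$ periods. Stage 4 has three ingredients.

\paragraph{The reward function.} For $y\in[0,1]$, let $p(y)$ be a probability vector that maximizes $\sum_jp_j\hat g_j$ subject to
\begin{equation}\label{eq:lp}
\textstyle\sum_jp_j\hat x_j=\ux+(1-\ux)y .
\end{equation}
This is feasible because $\hat x_0=1$, and $p$ can be taken piecewise affine in $y$. Put
\[
\omega=\hat\sigma(1-\ux),\qquad G(y)=\omega^{-1}\textstyle\sum_jp_j(y)\hat g_j .
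\]
Up to rescaling, $G$ is the upper concave envelope of the $m+1$ points $(\hat x_j,\hat g_j)$. Hence $G\in\cG_m$.

\paragraph{The path.} Let $Z_1,Z_2,\dots$ be the revenues from those Stage 4 customers whose choice lies in $H\cup\{0\}$, including the reserve. Split them into consecutive blocks of size $B$. Define a path $\hat X$ with $\hat X(0)=0$ whose increment over $[(k-1)B/T,kB/T]$ is
\begin{equation}\label{eq:inc}
\frac1{\hat\sigma\sqrt T}\Big(\sum_{i\in\text{block }k}(Z_i-b)+\frac{\sqrt B}{\lambda}\zeta_k\Big).
\end{equation}
Here the $\zeta_k$ are independent standard normal variables. Between the grid times, interpolate by independent Brownian bridges.

\paragraph{The actions.} Choose a strategy whose risk is at most $V(G)+1/\lambda$ for all $|\mu|\le2\lambda^4$. Stages 1--3 have finitely many outcomes, so this choice raises no measurability issue. Run the strategy on $\hat X$, and let $y_1,\dots,y_n$ be its actions. Since $n$ may be much larger than $T$, we average them. Put $y(u)=y_k$ for $u\in[(k-1)/n,k/n)$, and
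\[
\bar y_t=T\int_{(t-1)/T}^{t/T}y(u)\,du,\qquad t=1,\dots,T .
\]

\begin{theorem}\label{thm:upper}
For each $\gamma\in(0,1/26]$ there is a constant $C_\gamma$ with the following property. Let $T\ge2$, $N\ge1$, $J\ge1$ and $r\in[0,1]^N$. Suppose that no interval of length $T^{2\gamma-1/2}$ contains more than $J$ distinct values $r_i<\bar r$. Then
\[
\cR_T(r)\le\kappa_J\,\sigma(r)\sqrt T+C_\gamma T^{1/2-\gamma}\ln T .
\]
In particular, $\cR_T(r)\le\kappa_\infty\sigma(r)\sqrt T+CT^{6/13}\ln T$ for all $T\ge2$, all $N$ and all $r$, with a universal constant $C$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

The first lemma controls both calls to Algorithm 1.

\begin{lemma}\label{lem:avg}
Let $n\le T$ and $a\le\theta^*$. Suppose that the revenue under $\cL_\theta$ has variance at most $\nu$ for all $\theta\in[a,\theta^*]$. With probability at least $1-T^{-2}$, \textsc{Average}$(n,a,\nu)$ satisfies
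\[
\sum_{t=1}^n(\theta^*-Y_t)\le6\sqrt{\nu\Lambda n}+4\Lambda^2 .
\]
\end{lemma}

Let $d$ be as in Eq.~\eqref{eq:decomp}, and let $\varsigma^2$ be the variance of the revenue under $H$.

\begin{lemma}\label{lem:good}
With probability $1-O(1/T)$, all of the following hold.
\begin{itemize}
\item[(a)] $a\le\theta^*\le b$.
\item[(b)] If there is an alarm, the revenue under $\cL_\theta$ has variance at most $5L/\lambda^3$ for all $\theta\in[a,\theta^*]$.
\item[(c)] If there is no alarm, then $0\le d\le2\lambda^3$, and for all $j$,
\[
|\hat x_j-x_j|\le\varepsilon,\qquad|\hat g_j-g_j|\le L\varepsilon,\qquad|\hat\sigma^2-\lambda^{-2}-\varsigma^2|\le3\varepsilon .
\]
If in addition $m\ge1$, then $\hat\sigma\le\sigma(r)+2/\lambda$.
\end{itemize}
\end{lemma}

In the next three lemmas we fix a history of Stages 1--3 with no alarm that satisfies (a) and (c). Put $\mu=-d/\hat\sigma$. Since $\hat\sigma\ge1/\lambda$, we have $|\mu|\le2\lambda^4$.

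\begin{lemma}\label{lem:one}
Every $C_j$ satisfies $\sqrt T(\theta^*-R(C_j))\le3\lambda^3$. If $\ux=1$, then $\sqrt T(\theta^*-R(H))\le2/\lambda$. If $\ux<1$, then for all $y\in[0,1]$,
\[
\sqrt T\Big(\theta^*-\sum_jp_j(y)R(C_j)\Big)\le\omega\,\ell_{G,\mu}(y)+\frac2\lambda,
\qquad \omega\,\ell_{G,\mu}(y)\le3\lambda^3 .
\]
\end{lemma}

Suppose $\ux<1$. By Lemma~\ref{lem:mnl}(b), the customers of Stage 4 can be generated as follows. Draw in advance an infinite i.i.d.\ sequence of choices from $H$, with revenues $Z_1,Z_2,\dots$. A customer offered $C_j$ tosses an independent coin with success probability $x_j$. On success she makes the next unused choice in the sequence. Otherwise she chooses from $C_j\setminus H$ with probabilities proportional to the $v_i$.

This defines all of $\hat X$, whether or not the data arrive in time. In the \emph{ideal run}, the seller is given $\hat X$ in advance and follows $p(\bar y_t)$ for a full $T$ periods after the reserve. Unless a shortage occurs, the actual run is an initial segment of the ideal run.

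\begin{lemma}\label{lem:tv}
On $[0,1]$, the law of $\hat X$ is within total variation distance $O(\sqrt\Lambda/\lambda^4)$ of Brownian motion with drift $\mu$.
\end{lemma}

\begin{lemma}\label{lem:short}
A shortage has probability $O(1/T)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Small $T$ is covered by enlarging $C_\gamma$, so we may use Algorithm 2. Fix any $v$, and write $\Delta=\Lambda\sqrt T/\lambda$. The stage to which a period belongs is known before that period. The regret of a stage is therefore also the expected sum of $\theta^*-Y_t$ over it. Both kinds of sum are at most $T$, so events of probability $O(1/T)$ contribute $O(1)$.

Stage 1 costs $O(\Delta)$ by Lemma~\ref{lem:avg}. When $\theta^*\le b$, the stopping rule bounds the sum of $\theta^*-Y_t$ over the test by $\sqrt T/\lambda+1$. By Lemmas~\ref{lem:avg} and~\ref{lem:good}(b), the run after an alarm costs $O(\sqrt{L\Lambda T/\lambda^3}+\Lambda^2)=O(\Delta)$.

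Now suppose there is no alarm. We have $m\le L\lambda+1$. By Lemma~\ref{lem:one}, Stage 3 and the reserve together cost at most
\[
\big((m+1)\lceil\lambda^{20}\rceil+2B\big)\frac{3\lambda^3}{\sqrt T}
=O\Big(\frac{\sqrt\Lambda\,\lambda^{25}}{\sqrt T}+\frac{\sqrt T}\lambda\Big)=O(\Delta),
\]
because $\lambda^{26}\le T$. If $\ux=1$, Stage 4 costs at most $2\sqrt T/\lambda$.

Let $\ux<1$, so that $m\ge1$. The terms $\theta^*-R(S_t)$ are nonnegative. By Lemma~\ref{lem:short}, it therefore suffices to bound the regret of the $T$ periods of the ideal run. By Lemma~\ref{lem:one} and the convexity of $\ell_{G,\mu}$, this regret divided by $\sqrt T$ is at most
\[
\frac2\lambda+\E\Big[\frac1T\sum_{t=1}^T\omega\,\ell_{G,\mu}(\bar y_t)\Big]
\le\frac2\lambda+\E\Big[\frac1n\sum_{k=1}^n\omega\,\ell_{G,\mu}(y_k)\Big].
\]
The last bracket is a function of $(\hat X,U)$ with values in $[0,3\lambda^3]$. By Lemma~\ref{lem:tv}, replacing $\hat X$ with Brownian motion of drift $\mu$ changes its expectation by $O(\sqrt\Lambda/\lambda)$. After the replacement the expectation is at most
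\[
\omega\,(V(G)+1/\lambda)\le(\sigma(r)+2/\lambda)(\kappa_m+1/\lambda).
\]
Each step from $C_{j-1}$ to $C_j$ adds a new revenue value that lies in $[a,b]$ and is below $\bar r$. Since $b-a\le T^{2\gamma-1/2}$, we get $m\le J$. The total regret is thus at most $\kappa_J\sigma(r)\sqrt T+O(\Delta)$. For the last assertion, take $\gamma=1/26$ and $J=N$.
\end{proof}

\section{Lower bound}\label{sec:lower}

We now embed each control problem in an assortment problem. Let $G\in\cG_J$. Adding a constant does not change $V(G)$, so assume $G(1)=0$. Choose points $1=x_0>x_1>\dots>x_{J-1}>0$ that cut $[0,1]$ into $J$ intervals on which $G$ is affine. Number the intervals from right to left. Let $q_j$ be the value at $0$ of the affine function that agrees with $G$ on the $j$-th interval. Concavity gives $q_1\ge\dots\ge q_J$.

\begin{theorem}\label{thm:lower}
Let $T$ tend to infinity along any sequence. For each $T$, let $r^T$ be a revenue vector of any length with maximum $\bar r_T$, and let $\rho_T\in(0,\bar r_T)$. Suppose that $\sigma_T=\sqrt{\rho_T(\bar r_T-\rho_T)}$ is bounded away from zero, and that
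\[
r^T_j=\rho_T+\sigma_Tq_j/\sqrt T\qquad(j=1,\dots,J).
\]
Then $\liminf_T\cR_T(r^T)/(\sigma_T\sqrt T)\ge V(G)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}

We drop the index $T$. Fix $M>0$ and $0<\delta<\min(x_{J-1},1/3)$. Let $D$ be $M$ plus the Lipschitz constant of $G$, so that $0\le\ell_{G,\mu}\le D$ for $|\mu|\le M$. Here and in the corresponding proofs, $T$ is large and estimates are uniform in $|\mu|\le M$. Constants may depend on $G$, $M$, $\delta$ and $\inf_T\sigma_T$.

Let $\star$ be a product with revenue $\bar r$. Since $\bar r-\rho\ge\sigma^2$, it is not among $1,\dots,J$. Put $x_J=\delta$ and $w_j=1/x_j-1/x_{j-1}>0$. For $|\mu|\le M$, define the instance
\begin{equation}\label{eq:hard}
p=\frac{\rho+\sigma\mu/\sqrt T}{\bar r},\qquad v_\star=\frac p{1-p},\qquad v_j=\frac{w_j}{1-p}\quad(j=1,\dots,J),
\end{equation}
with $v_i=0$ for all other products. The ratio $p_0=\rho/\bar r$ satisfies $p_0(1-p_0)=\sigma^2/\bar r^2\ge\sigma^2$. So $p$ stays in a compact subset of $(0,1)$. For $A\subseteq\{1,\dots,J\}$, write $w(A)=\sum_{j\in A}w_j$ and $x_A=1/(1+w(A))$.

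The first lemma covers all assortments, including those that are not level sets.

\begin{lemma}\label{lem:embed}
There is a constant $c>0$ such that the following holds in the instances \eqref{eq:hard}. Let $S$ be an assortment and $A=S\cap\{1,\dots,J\}$. If $\star\notin S$, then $\theta^*-R(S)\ge c$. If $\star\in S$, then
\[
\ell_{G,\mu}(x_A)\le\sqrt T\,(\theta^*-R(S))/\sigma+D\delta .
\]
\end{lemma}

The second lemma turns a policy into a strategy.

\begin{lemma}\label{lem:reduce}
Suppose that a policy has regret at most $K_T=O(\sqrt T)$ on all the instances \eqref{eq:hard}. Then
\[
V_M(G)\le K_T/(\sigma\sqrt T)+3D\delta+o(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Some policy has worst-case regret at most $K_T=\cR_T(r)+1$, and $K_T=O(\sqrt T)$ by Theorem~\ref{thm:upper}. Apply Lemma~\ref{lem:reduce}. Let $T\to\infty$, then $\delta\to0$, then $M\to\infty$.
\end{proof}

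\section{The minimax constant}\label{sec:constant}

\begin{theorem}\label{thm:main}
As $T\to\infty$, the following hold.
\begin{itemize}
\item[(i)] Fix $\alpha\in(0,1/2)$. Uniformly over all $N$ and all $r\in[0,1]^N$ whose distinct values are at least $T^{-\alpha}$ apart,
\[
\cR_T(r)/\sqrt T-\kappa\,\sigma(r)\to0 .
\]
In particular, this holds for every fixed $r$.
\item[(ii)] For each $N\ge2$, $\ \sup_{r\in[0,1]^N}\cR_T(r)/\sqrt T\to\kappa_{N-1}/2$.
\item[(iii)] $\sup_N\sup_{r\in[0,1]^N}\cR_T(r)/\sqrt T\to\kappa_\infty/2$, and $\frac18<\frac\kappa2\le\frac{\kappa_\infty}2\le\frac1{\sqrt{2e}}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For the upper bound, apply Theorem~\ref{thm:upper} with $J=1$ and $2\gamma<1/2-\alpha$. Suppose the lower bound fails. Then there are $\eta>0$ and a sequence $r^T$ with $\cR_T(r^T)/\sqrt T\le\kappa\sigma(r^T)-\eta$. This forces $\sigma(r^T)\ge\eta$. Relabel the products so that product $1$ attains the maximum defining $\sigma(r^T)$. Theorem~\ref{thm:lower}, with $J=1$, $G=0$ and $\rho_T=r_1^T$, gives a contradiction.

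(ii) At most $N-1$ revenues are below $\bar r$, and $\sigma(r)\le1/2$. So Theorem~\ref{thm:upper} gives the upper bound. For any $G\in\cG_{N-1}$, apply Theorem~\ref{thm:lower} with $J=N-1$, $r_N^T=1$ and $\rho_T=1/2$. The lower limit is then at least $V(G)/2$. Take the supremum over $G$.

(iii) The upper bound is the last assertion of Theorem~\ref{thm:upper}. The lower bound follows from (ii) by letting $N\to\infty$. The inequalities come from Lemma~\ref{lem:kappa}.
\end{proof}

For example, the lower bound of \cite{CWZ} uses $r=(1,\frac12,0,\dots,0)$. For this vector the exact constant is $\kappa/2\approx0.19$, where they obtain $1/384$. Their experiments use revenues in $[0.4,0.5]$. For every such vector, $\sigma(r)\le0.2$ and the constant is at most $0.2\kappa\approx0.07$.

\section{Conclusion and future directions}\label{sec:conclusion}

We have determined the leading term of the minimax regret in the uncapacitated MNL model, both for each revenue vector and in the worst case. The constants are values of control problems, and we have no closed form for them. We also have not decided whether $\kappa_\infty=\kappa$. This asks whether revenues spaced about $T^{-1/2}$ apart can make the problem strictly harder than a one-armed bandit.

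Algorithm 2 is designed to attain the limit. It relies on a near-minimax strategy for the control problem, its remainder term is not optimized, and we make no claim about its running time or its behavior at short horizons. A simple policy with the optimal constant would be useful. So would the optimal constant when $T$ is unknown.

\appendix
\section*{Supplementary Material}

\section{Proofs of technical lemmas in Sec.~\ref{sec:limit}}

\subsection{Proof of Lemma~\ref{lem:mnl}}
For every $S$ and $\theta$,
\[
\Big(1+\sum_{i\in S}v_i\Big)(R(S)-\theta)=\sum_{i\in S}v_i(r_i-\theta)-\theta .
\]
Let $\theta\le\theta^*$. The right side is nonnegative for an optimal $S$, and it is maximized by $S=\cL_\theta$. This proves (a). For (b), both laws give each $i\in H\cup\{0\}$ a probability proportional to $v_i$. \qed

\subsection{Proof of Lemma~\ref{lem:kappa}}
The classes $\cG_J$ are nested and contain $0$. If $G(y)=q+cy$, then $\ell_{G,\mu}=\ell_{0,\mu+c}$, and $X(s)+cs$ has drift $\mu+c$. Hence $V_M(G)\le V_{M+|c|}(0)$, which gives $\kappa_1=\kappa$.

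\emph{Lower bound.} Take $G=0$ and $\mu=\pm1$. The two losses at step $k$ are $1-y_k$ and $y_k$. The action $y_k$ depends only on $U$ and on $X$ up to time $(k-1)/n$. By the Neyman--Pearson lemma, the average of the two expected losses is at least $\Phi(-\sqrt{(k-1)/n})$, where $\Phi$ is the standard normal distribution function. Therefore
\[
\kappa\ge\int_0^1\Phi(-\sqrt s)\,ds=\frac12-\frac1{\sqrt{2\pi e}}>\frac14 .
\]

\emph{Upper bound.} We use exponentiated gradient \cite{KiW} with importance weighting \cite{ACFS}. Fix $G\in\cG_J$, $M>0$ and $\delta\in(0,1/e)$. Let $G'$ be the left derivative of $G$, let $D=M+\max|G'|$, and let $\eta=\sqrt{2/e}$. Start at $y_1=1/e$. Put
\[
\xi_k=\frac{X(s_k)-X(s_{k-1})}{y_k}+\frac{G'(y_k)}n ,
\]
and let $y_{k+1}$ be the point of $[\delta,1]$ nearest to $y_ke^{\eta\xi_k}$. By the strong Markov property, given the past, $\xi_k$ is normal with mean $(\mu+G'(y_k))/n$ and variance $1/(ny_k)$.

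Fix $z\in[\delta,1]$ and let $\Psi(y)=z\ln(z/y)-z+y\ge0$. This function decreases for $y<z$ and increases for $y>z$, so projection onto $[\delta,1]$ does not increase it. Thus
\[
\Psi(y_{k+1})-\Psi(y_k)\le-\eta z\xi_k+y_k(e^{\eta\xi_k}-1).
\]
For $|\mu|\le M$, the conditional mean of the right side is
\[
-\frac\eta n(z-y_k)(\mu+G'(y_k))+\frac{\eta^2}{2n}+O(n^{-2}),
\]
with a constant that depends only on $D$ and $\delta$. Concavity gives
\[
(z-y_k)(\mu+G'(y_k))\ge\ell_{G,\mu}(y_k)-\ell_{G,\mu}(z).
\]
Also $\Psi(y_1)=z\ln z+1/e\le1/e$. Summing over $k$ bounds the risk by
\[
\ell_{G,\mu}(z)+\frac1{e\eta}+\frac\eta2+O(1/n)=\ell_{G,\mu}(z)+\sqrt{2/e}+O(1/n).
\]
For each $\mu$, some $z\in[\delta,1]$ has $\ell_{G,\mu}(z)\le D\delta$. Letting $n\to\infty$ and then $\delta\to0$ gives $V_M(G)\le\sqrt{2/e}$. \qed

\section{Proofs of technical lemmas in Sec.~\ref{sec:policy}}

\subsection{Proof of Lemma~\ref{lem:avg}}
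Let $\xi_t=(Y_t-R(S_t))\mathbf 1\{\theta_{t-1}<\theta^*\}$. When $\theta_{t-1}<\theta^*$, the level used in period $t$ lies in $[a,\theta^*]$. So the $\xi_t$ are martingale differences, bounded by $1$, with conditional variance at most $\nu$. We have $\sum_{t>k}t^{-2}\le1/k$. By Lemma~\ref{lem:conc}(b) and a union bound, with probability at least $1-ne^{-\Lambda}\ge1-T^{-2}$,
\[
\sum_{t=k+1}^n\frac{\xi_t}t\ge-\sqrt{\frac{2\nu\Lambda}k}-\frac{2\Lambda}{3k}\ge\frac1k-h_k\qquad\text{for all }1\le k\le n .
\]
Assume this event. Let $\tau\le n$ be the last period with $\theta_{\tau-1}\ge\theta^*$; it exists because $\theta_0=1$. Since $Y_\tau+c_\tau\ge0$, we have $\theta_\tau\ge\theta^*-1/\tau$. For $t>\tau$, Lemma~\ref{lem:mnl}(a) gives $R(S_t)\ge\theta_{t-1}$, and so
\[
\theta_t-\theta_{t-1}=\frac{Y_t+c_t-\theta_{t-1}}t\ge\frac{\xi_t}t+h_{t-1}-h_t .
\]
Summing over $t>\tau$ gives $\theta_n\ge\theta^*-h_n$. Summation by parts gives $\sum_{t\le n}c_t=h_1+\sum_{t<n}h_t-nh_n$. Hence
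\[
\sum_{t\le n}(\theta^*-Y_t)=n(\theta^*-\theta_n)+\sum_{t\le n}c_t\le2\sum_{t\le n}h_t\le4\sqrt{2\nu\Lambda n}+4\Lambda(1+\ln n).
\]
Finally, $4\sqrt2<6$ and $1+\ln n\le\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:good}}
We use Lemma~\ref{lem:avg} once and Lemma~\ref{lem:conc}(a) at most $O(T)$ times. The total failure probability is $O(1/T)$.

\emph{The window.} Let $\bar Y$ be the average revenue in Stage 1. Lemma~\ref{lem:avg} gives $\theta^*-\bar Y\le6\sqrt{\Lambda/n_1}+4\Lambda^2/n_1$. Since $R(S_t)\le\theta^*$, Lemma~\ref{lem:conc}(a) gives $\bar Y-\theta^*\le\sqrt{\Lambda/n_1}$. Both bounds are at most $8\lambda\sqrt{\Lambda/T}=L/(2\sqrt T)$, which proves (a). It follows that $d\ge0$, and that all products in $\cL_a\setminus H$ have revenues in $[a,b]$.

\emph{The test.} For every $k\le B$, the sum of $b-Y_t$ over the first $k$ test periods differs from $kd/\sqrt T$ by at most $\sqrt{\Lambda B}\le\sqrt T/(2\lambda)$. An alarm therefore implies $d\ge T/(2\lambda B)\ge\lambda^3/4$. The absence of an alarm implies $d\le3T/(2\lambda B)\le2\lambda^3$.

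Suppose there is an alarm. Take $\theta\in[a,\theta^*]$ and put $x=x(\cL_\theta)$. Since $g(\cL_\theta)\le0$, Lemma~\ref{lem:mnl}(a) and Eq.~\eqref{eq:decomp} give
\[
a\le R(\cL_\theta)\le b-xd/\sqrt T .
\]
Hence $x\le L/d\le4L/\lambda^3$. The revenue $Y$ under $\cL_\theta$ lies in $[a,b]$ with probability at least $1-x$. So
\[
\mathrm{Var}(Y)\le\E(Y-\theta^*)^2\le x+L^2/T\le5L/\lambda^3,
\]
which proves (b).

\emph{The estimates.} The estimates $\hat x_j$ and $\hat g_j$ average at least $\lambda^{20}$ independent variables in $[0,1]$ and $[-L,0]$, respectively. Lemma~\ref{lem:conc}(a) gives the errors $\varepsilon$ and $L\varepsilon$. It also gives error $\varepsilon$ for each of the first two moments of the revenue under $H$, and hence error $3\varepsilon$ for the variance.

If $m\ge1$, some $r_i$ lies in $[a,b]$, and then $|R(H)-r_i|\le(L+d)/\sqrt T\le3\lambda^3/\sqrt T$. Revenues lie in $[0,\bar r]$, and $z\mapsto z(\bar r-z)$ is $1$-Lipschitz on that interval. Thus
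\[
\varsigma^2\le R(H)(\bar r-R(H))\le\sigma(r)^2+3\lambda^3/\sqrt T .
\]
Hence $\hat\sigma^2\le\sigma(r)^2+4\lambda^{-2}$, which completes (c). \qed

\subsection{Proof of Lemma~\ref{lem:one}}
Put $f_j=g_j-x_jd=\sqrt T(R(C_j)-b)$ and $\hat f_j=\hat g_j-\hat x_jd$. Both lie in $[-L-d,0]\subseteq[-3\lambda^3,0]$. Since $\theta^*\le b$, the first claim follows. Moreover,
\[
|\hat f_j-f_j|\le3\lambda^3\varepsilon\le1/(2\lambda).
\]
Some grid level of Stage 3 lies in $[\theta^*-1/(\lambda\sqrt T),\theta^*]$. By Lemma~\ref{lem:mnl}(a), $\sqrt T(\theta^*-b)\le\max_jf_j+1/\lambda$. So every probability vector $p$ satisfies
\begin{equation}\label{eq:mix}
\sqrt T\Big(\theta^*-\sum_jp_jR(C_j)\Big)\le\max_j\hat f_j-\sum_jp_j\hat f_j+\frac2\lambda .
\end{equation}

If $\ux=1$, no product outside $H$ was bought in Stage 3. Then every $\hat f_j$ equals $-d$, and the second claim follows from Eq.~\eqref{eq:mix}.

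If $\ux<1$, Eq.~\eqref{eq:lp} gives
\[
\sum_jp_j(y)\hat f_j=-\ux d+\omega(\mu y+G(y)).
\]
The left side never exceeds $\max_j\hat f_j$. It is at least $\hat f_j$ when $y$ is chosen so that the right side of Eq.~\eqref{eq:lp} equals $\hat x_j$. Its maximum over $y$ is therefore $\max_j\hat f_j$. Consequently,
\[
\max_j\hat f_j-\sum_jp_j(y)\hat f_j=\omega\,\ell_{G,\mu}(y).
\]
Both remaining claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:tv}}
The increment \eqref{eq:inc} equals $\mu B/T+\sqrt{B/T}\;\Xi_k/\hat\sigma$, where
\[
\Xi_k=B^{-1/2}\sum_{i\in\text{block }k}(Z_i-R(H))+\zeta_k/\lambda .
\]
We compare $\Xi_k$ with $N(0,\hat\sigma^2)$ by Lindeberg's method. For a Borel set $E$, let $f(z)=\Pr[z+\zeta_k/\lambda\in E]$. Differentiating the normal density gives $|f'''|=O(\lambda^3)$, uniformly in $E$. Replace the variables $(Z_i-R(H))/\sqrt B$ one at a time by independent $N(0,\varsigma^2/B)$ variables. The first two moments agree, so by Taylor's formula each replacement changes the expectation of $f$ by $O(\lambda^3B^{-3/2})$. Hence $\Xi_k$ is within total variation distance
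\[
O(\lambda^3/\sqrt B)=O(\lambda^5/\sqrt T)=O(\lambda^{-8})
\]
of $N(0,\varsigma^2+\lambda^{-2})$.

By Lemma~\ref{lem:good}(c), the ratio $u=(\varsigma^2+\lambda^{-2})/\hat\sigma^2$ satisfies $|u-1|\le3\varepsilon\lambda^2$. The Kullback--Leibler divergence between the two normal laws is $(u-1-\ln u)/2=O((u-1)^2)$. By Pinsker's inequality, their distance is $O(\varepsilon\lambda^2)=O(\sqrt\Lambda/\lambda^8)$.

At most $\lambda^4+1$ blocks cover $[0,1]$, and they are independent. The vector of increments is thus within distance $O(\sqrt\Lambda/\lambda^4)$ of its Brownian counterpart. Given its values on the grid, Brownian motion with any drift consists of independent Brownian bridges. The interpolation therefore adds no error. \qed

\subsection{Proof of Lemma~\ref{lem:short}}
The value $\bar y_t$ involves only the steps $k$ with $(k-1)/n<t/T$. Such a step reads the path up to time
\[
s_{k-1}=\int_0^{(k-1)/n}y(u)\,du\le\frac1T\Big(1+\sum_{i<t}\bar y_i\Big).
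\]
The path up to time $s$ requires at most $sT+B$ of the $Z$'s. So $\bar y_t$ requires at most $B+1+\sum_{i<t}\bar y_i$ of them.

Let $\chi_i$ indicate that the $i$-th customer after the reserve, in the ideal run, chooses from $H\cup\{0\}$. Before the $t$-th such customer, $2B+\sum_{i<t}\chi_i$ observations have arrived. Condition on $(\hat X,U)$, which determines all the $\bar y_i$. The $\chi_i$ are then independent. By Eq.~\eqref{eq:lp}, their means satisfy
\[
\sum_jp_j(\bar y_i)x_j\ge\ux+(1-\ux)\bar y_i-\varepsilon\ge\bar y_i-\varepsilon .
\]
By Lemma~\ref{lem:conc}(a), with probability at least $1-2T^{-6}$,
\[
\sum_{i<t}(\bar y_i-\chi_i)\le\varepsilon T+\sqrt{\Lambda T}\le B-1\qquad\text{for all }t\le T .
\]
On this event there is no shortage. \qed

\section{Proofs of technical lemmas in Sec.~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:embed}}
Multiply all utility parameters by $1-p$. The no-purchase option, product $\star$ and product $j$ then have weights $1-p$, $p$ and $w_j$.

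Suppose $\star\notin S$. Since $w(A)\le1/\delta$,
\[
R(S)=\frac{\sum_{j\in A}w_jr_j}{1-p+w(A)}\le\frac{\rho+o(1)}{1+\delta(1-p)} .
\]
On the other hand, $\theta^*\ge R(\{\star\})=\rho+o(1)$. Both $\rho\ge\sigma^2$ and $1-p$ are bounded away from zero, which gives the constant $c$.

Suppose $\star\in S$. Then
\[
\frac{\sqrt T}\sigma(R(S)-\rho)=\mu x_A+x_A\sum_{j\in A}w_jq_j .
\]
Let $\phi(u)=uG(1/u)$ on $[1,1/\delta]$, so that $\phi(1)=0$. On $[1/x_{j-1},1/x_j]$, an interval of length $w_j$, the slope of $\phi$ is $q_j$. Thus $\sum_{j\in A}w_jq_j$ is the integral of the nonincreasing function $\phi'$ over a set of measure $w(A)$. It is at most $\phi(1+w(A))$, with equality when $A$ is an initial segment of $\{1,\dots,J\}$. Therefore
\[
\frac{\sqrt T}\sigma(R(S)-\rho)\le\mu x_A+G(x_A),\qquad
\frac{\sqrt T}\sigma(\theta^*-\rho)\ge\max_{0\le j\le J}\{\mu x_j+G(x_j)\}.
\]
The last maximum equals the maximum of $\mu z+G(z)$ over $[\delta,1]$. This is within $D\delta$ of the maximum over $[0,1]$. Subtracting the two inequalities proves the lemma. \qed

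\subsection{Proof of Lemma~\ref{lem:reduce}}
Put $B=\lceil\delta T\rceil$. All auxiliary randomness, including that of the policy, is drawn from $U$.

\emph{Step 1: simulating customers.} Suppose first that we have a tape of i.i.d.\ Bernoulli$(p)$ bits. Let the policy offer $S$, and put $A=S\cap\{1,\dots,J\}$. A \emph{trial} returns $j\in A$ with probability $w_jx_A$. With the remaining probability $x_A$ it reads the next bit, and returns $\star$ for a one and no purchase for a zero.

If $\star\in S$, we make one trial and call the period \emph{regular}. Otherwise we repeat trials until the result is not $\star$. In both cases the result has the MNL law of the instance \eqref{eq:hard}. The procedure does not need to know $\mu$.

\emph{Step 2: counting bits.} Let $\beta_t$ be the number of bits read in period $t$. Put $z_t=x_A$ if the period is regular, and $z_t=1$ otherwise. In a regular period, $\beta_t$ is conditionally Bernoulli$(z_t)$. In any other period, reading stops no later than the first zero, so the conditional mean of $\beta_t$ is at most $1/(1-p)$.

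Let $Q$ be the number of periods that are not regular. Lemma~\ref{lem:embed} gives $\E Q\le K_T/c=O(\sqrt T)$. By Doob's $L^2$ inequality, applied to the regular periods,
\[
\E\max_{0\le t\le T}\sum_{k\le t}(\beta_k-z_k)\le\sqrt T+\frac{\E Q}{1-p}=O(\sqrt T).
\]
\emph{Abort} the simulation if, during some period $t$, it tries to read beyond position $B+\sum_{k\le t}z_k$ of the tape. By Markov's inequality, this has probability $o(1)$.

\emph{Step 3: the actions.} Put $y_1=\dots=y_{2B}=1$. For $1\le t\le T-2B$, put $y_{2B+t}=z_t$ if the simulation has not aborted before period $t$. Otherwise put $y_{2B+t}=1$. Apply Lemma~\ref{lem:embed} in the regular periods and the bound $\ell_{G,\mu}\le D$ elsewhere. This gives
\begin{equation}\label{eq:tape}
\E\Big[\frac1T\sum_{k=1}^T\ell_{G,\mu}(y_k)\Big]
\le\frac{K_T}{\sigma\sqrt T}+D\delta+D\,\frac{2B+\E Q}T+o(1)
=\frac{K_T}{\sigma\sqrt T}+3D\delta+o(1).
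\end{equation}
For $k=2B+t$, the abort rule ensures that $y_k$ depends only on $U$ and on the tape up to position
\begin{equation}\label{eq:read}
B+\sum_{i<t}y_{2B+i}=Ts_{k-1}-B .
\end{equation}

\emph{Step 4: making the tape from $X$.} For $1\le i\le\lfloor T/B\rfloor$, form
\[
\frac1{\bar r}\Big(B\rho+\sigma\sqrt T\,\big[X(iB/T)-X((i-1)B/T)\big]\Big).
\]
These variables are independent and normal, with mean $Bp$ and variance $Bp_0(1-p_0)$. Round the $i$-th one to the nearest element of $\{0,\dots,B\}$. Place that many ones uniformly at random in the $i$-th block of $B$ bits.

We have $p-p_0\to0$, and $p$ stays in a compact subset of $(0,1)$. By the de Moivre--Laplace local limit theorem, the rounded variable is within total variation distance $o(1)$ of Binomial$(B,p)$. There are at most $1/\delta$ blocks, so together they are within distance $o(1)$ of i.i.d.\ Bernoulli$(p)$ bits. The loss is bounded by $D$, so Eq.~\eqref{eq:tape} remains true for this tape.

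Finally, the bits up to position \eqref{eq:read} lie in blocks that end by position $Ts_{k-1}$. They are determined by $U$ and by $X$ up to time $s_{k-1}$. Hence $(y_k)$ is a $T$-step strategy, it does not depend on $\mu$, and Eq.~\eqref{eq:tape} bounds its risk for all $|\mu|\le M$. \qed

\section{Concentration inequalities}

Part (a) below is the maximal form of Hoeffding's inequality for martingales \cite{Hoe}. Part (b) is a standard form of Freedman's inequality \cite{Fre}.

\begin{lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_n$ be martingale differences, and let $\Lambda>0$.
\begin{itemize}
\item[(a)] If each $\xi_t$ lies in an interval of length $1$ determined by the past, then
\[
\Pr\Big[\max_{k\le n}\Big|\sum_{t\le k}\xi_t\Big|>\sqrt{\Lambda n}\Big]\le2e^{-2\Lambda}.
\]
\item[(b)] If $|\xi_t|\le c$ and the conditional variances sum to at most $w$ almost surely, then
\[
\Pr\Big[\sum_{t\le n}\xi_t<-\sqrt{2w\Lambda}-\tfrac23c\Lambda\Big]\le e^{-\Lambda}.
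\]
\end{itemize}
\end{lemma}

\end{document}
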